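# Limits of Consecutivity in Flow-weighted Layered Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic programs of Bläsius, Csöre, Göttlicher, Schmidt and Yi for the layered Steiner tree problem FLaMECaST require that every Steiner vertex serves few intervals of consecutive sources. We determine how far this property extends, addressing two of their open questions on instances with one sink. For convex instances with one uncapacitated intermediate layer and cost exponent $\alpha\in(0,1)$, we prove that the worst-case number of intervals is $\Theta(1/(1-\alpha))$. The bound of three known for $\alpha=0$ persists for sufficiently small $\alpha$, but fails for every $\alpha\in[1/2,1)$. For sources equally spaced on a circle around the sink, experiments had suggested that one interval suffices even with several layers. We prove this for the children of the sink. For deeper vertices, we construct capacitated counterexamples for every $\alpha\in(0,1)$ and any number $\lambda\ge3$ of intermediate layers.

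## 1 Introduction

A natural way to wire a row of solar panels is to cut it into blocks of neighbors and give each block its own combiner box. If some cheapest network has this form, or nearly so, then dynamic programming can search the possible cuts efficiently. It is therefore important to know when keeping neighbors together comes for free.

We study this question for the problem FLaMECaST of Bläsius et al. [3]. Here, sources in the plane are connected to sinks through at most $\lambda$ layers of freely placed, capacitated Steiner vertices. An edge used by $\ell$ sources costs $\ell^\alpha$ per unit length. A solution is *$k$-consecutive* if the sources below each Steiner vertex form at most $k$ intervals.

For one sink and $\lambda=1$, Bläsius et al. prove two structural results. Uncapacitated convex instances with $\alpha=0$ have a 3-consecutive optimum, and instances with equally spaced sources on a circle have a 1-consecutive optimum. Both results give polynomial algorithms with exponentially small error. They ask whether the first extends to $\alpha>0$, and they report experiments suggesting that the second extends to more layers [3, Section 6]. We are not aware of later work on either question.

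Consecutive optimal partitions are a classical topic in operations research [1, 4]. Networks with concave flow costs go back to Gilbert [6] and are now studied as branched transport. There, marginal costs are described by Santambrogio's landscape function [9], which Pegon and Petrache [8] use to study the regions served by different roots. Goldman [7] solves a related model for a uniform measure on a segment. These models have neither layers nor capacities.

**Results.** Table 1 gives an overview. Let $k(\alpha)$ be the least $k$ such that every convex instance with one sink and one uncapacitated intermediate layer has a $k$-consecutive optimum. Let
$$\theta=\arcsin(1-\alpha^2).$$

| Setting | Result |
|---|---|
| **Convex, $\lambda=1$, no capacities** | |
| $\alpha\in(0,1)$ | $k(\alpha)<2\pi/\theta$ (Theorem 4) |
| fixed $\alpha\in(0,1)$ | polynomial $(1+2^{-n})$-approximation (Corollary 5) |
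| $\alpha\in[1/2,1)$ | $k(\alpha)\ge\lceil\pi/(2\theta)+3/2\rceil\ge4$ (Theorem 7) |
| sufficiently small $\alpha>0$ | $k(\alpha)\le3$ (Theorem 8) |
| **Source-equally-spaced circular** | |
| any $\lambda$, $\alpha$ and capacities | some optimum is 1-consecutive in layer 1 (Lemma 9) |
| $\lambda\ge3$, $\alpha\in(0,1)$, suitable capacities | 1-consecutivity loses a factor $1+\Omega(1/n)$ for infinitely many $n$ (Theorem 15) |

*Table 1: Results for instances with one sink and $n$ sources.*

Together, Theorems 4 and 7 give $k(\alpha)=\Theta(1/(1-\alpha))$. The upper bound follows the plan of the right-angle argument in [3, Section 5.2.2], with weighted cells and the angle $\theta$. Theorem 15 shows that, with three layers, no algorithm restricted to 1-consecutive layouts attains the ratio $1+1/n^2$ of [3], whatever its running time.

## 2 Preliminaries

We write $|p-q|$ for Euclidean distance and set $\varepsilon=1-\alpha$.

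**Problem Definition.** An instance consists of $n$ sources $S$ and one sink $t$ in the plane, an exponent $\alpha$, and capacities $c_1\ge\dots\ge c_\lambda\ge1$. Sources may share a position, and the sink can accept all sources.

A *layout* is a tree with root $t$, leaves $S$ and height at most $\lambda+1$, together with positions for its other vertices, the *Steiner vertices*. The *load* $\ell(v)$ is the number of sources in the subtree of $v$. A Steiner vertex in *layer* $i$, that is, at depth $i$, must have load at most $c_i$. The edge $e$ from $v$ to its parent has load $\ell(e)=\ell(v)$ and costs $\ell(e)^\alpha|e|$, where $|e|$ is its length. A layout is *optimal* if its total cost is minimum.

**Consecutivity.** Let $P$ be the convex hull of $S\cup\{t\}$. An instance is *convex* if all sources lie on the boundary of $P$. This orders them cyclically, with coinciding sources next to each other. If $P$ is a segment, we order them along it. An instance is *source-equally-spaced circular* if $S$ is the vertex set of a regular $n$-gon with center $t$.

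A Steiner vertex is *$k$-consecutive* if the sources in its subtree form at most $k$ cyclic intervals. A layout is $k$-consecutive if all its Steiner vertices are. For $\lambda=1$, this is the definition in [3]. For more layers, [3] gives no formal definition, so we also treat the weaker reading that only constrains layer 1.

**Positions of Steiner Vertices.** We use two standard facts about optimal layouts; see [3, Section 2]. All vertices lie in $P$. Moreover, the *majority rule* holds: if the edges from a Steiner vertex to one point carry more than half of its total incident weight $\sum_e\ell(e)^\alpha$, then the vertex lies at that point.

## 3 Structural Properties of Optimal Layouts

In Sections 3 and 4, we assume $\lambda=1$, unlimited capacity and $\alpha\in(0,1)$. A Steiner vertex located at $t$ can be merged into $t$ at no cost. We call an optimal layout without such vertices *reduced*.

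The *sites* of a reduced layout are its Steiner vertices and the sink. We give them the weights $w_t=0$ and $w_v=\alpha\,\ell(v)^{-\varepsilon}|v-t|$. These are marginal costs, as in the landscape function [9]. The *cell* of a site $v$ is
$$V(v)=\{p: |p-v|+w_v<|p-u|+w_u\text{ for every site }u\ne v\}.$$
Such additively weighted Voronoi cells are familiar from load balancing; see for example [2]. They are pairwise disjoint. By the triangle inequality, $p\in V(v)$ implies that the whole segment $vp$ lies in $V(v)$.

The key observation is that the weights vary at rate at most $\alpha$.

**Lemma 1.** *In a reduced layout, every source lies in the cell of its parent. For a Steiner vertex $v$, another site $u$ and a point $p\in V(v)$, we have*
$$w_u\le\alpha(|u-v|+w_v)\qquad\text{and}\qquad|p-v|-|p-u|<\alpha|u-v|.$$

*Proof.* Move a source from its parent $x$ to another site $y$. By concavity, the edge $xt$ gets cheaper by at least $w_x$, and the edge $yt$ gets more expensive by at most $w_y$. One of $x,y$ is not the sink, so one of these estimates is strict. Optimality gives the first claim.

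The bound on $w_u$ is trivial for $u=t$. Otherwise, move all children of $u$ to $v$. This saves $\ell(u)^\alpha|u-t|=\ell(u)w_u/\alpha$ and adds at most $\ell(u)(|u-v|+w_v)$, which proves the bound. Finally, $|p-v|-|p-u|<w_u-w_v\le\alpha|u-v|$. ∎

We turn this into an angle bound. The function $\cos(\gamma/2)-\sin(\gamma/2)$ is strictly decreasing on $[0,\pi]$ and equals $\alpha$ at $\gamma=\theta$.

**Lemma 2.** *Let $u,u'\ne v$ be points, and let $p$ lie on the segment $uu'$. If $|p-v|-|p-z|<\alpha|z-v|$ for both $z\in\{u,u'\}$, then $\angle uvu'>\theta$.*

*Proof.* Let $\gamma=\angle uvu'$, and assume $\gamma<\pi$. By hypothesis, neither $u$ nor $u'$ lies on the segment $vp$. Thus the triangles $vpu$ and $vpu'$ are non-degenerate. Let $\varphi,\varphi'$ be their angles at $v$, and let $\psi,\pi-\psi$ be their angles at $p$. We have
$$|p-v|=|u-v|\cos\varphi+|p-u|\cos\psi,\qquad|u-v|\sin\varphi=|p-u|\sin\psi.$$
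With $\tau=\tan(\psi/2)$, this gives $|p-v|-|p-u|=|u-v|(\cos\varphi-\tau\sin\varphi)$. The hypotheses therefore read
$$\cos\varphi-\alpha<\tau\sin\varphi,\qquad\cos\varphi'-\alpha<\tau^{-1}\sin\varphi'.$$
If a left-hand side is negative, then $\cos\gamma<\alpha\le\alpha\sqrt{2-\alpha^2}=\cos\theta$, and we are done. Otherwise, multiply the inequalities and use $\cos\varphi+\cos\varphi'\le2\cos(\gamma/2)$. We get $\cos\gamma-2\alpha\cos(\gamma/2)+\alpha^2<0$, that is, $(\cos(\gamma/2)-\alpha)^2<\sin^2(\gamma/2)$. Hence $\gamma>\theta$. ∎

## 4 Convex Instances

### 4.1 Few Intervals for Every Fixed $\alpha$

If $P$ is a segment, each cell meets it in an interval, so reduced layouts are 1-consecutive. We now assume that $P$ has interior points. Then two paths in $P$ whose endpoints alternate on the boundary must intersect.

**Lemma 3.** *Let $v$ be a Steiner vertex of a reduced layout of a convex instance. Let $a,b,a',b'$ be distinct boundary points of $P$ in cyclic order, where $a,a'$ are children of $v$. Let $u,u'$ be sites such that the segments $ub$ and $u'b'$ avoid $V(v)$. Then the segment $uu'$ meets $va$ or $va'$, and $\angle uvu'>\theta$.*

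*Proof.* The paths $ava'$ and $buu'b'$ intersect. The first lies in $V(v)$, so they intersect on $uu'$. Apply Lemmas 1 and 2 to a point of intersection. ∎

**Theorem 4.** *For every $\alpha\in(0,1)$, we have $k(\alpha)<2\pi/\theta$.*

*Proof.* Suppose the children of a Steiner vertex $v$ in a reduced layout form $K\ge2$ maximal intervals. Choose a source in each of the $K$ gaps. Its edge lies in the cell of its parent and thus avoids $V(v)$. By Lemma 3, these $K$ parents have pairwise angles greater than $\theta$ at $v$. Hence $K\theta<2\pi$. ∎

As noted in [3], any constant bound yields a dynamic program. Let $T_{\mathrm{Weber}}(n,\delta)$ be the time needed to place a single Steiner vertex $(1+\delta)$-optimally. It is polynomial in $n$ and $\log(1/\delta)$ [3, 5].

**Corollary 5.** *Convex instances with one sink, one uncapacitated intermediate layer and $\alpha\in(0,1)$ can be $(1+\delta)$-approximated in time $n^{O(1/(1-\alpha))}\,T_{\mathrm{Weber}}(n,\delta)$.*

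*Proof.* Partition the sources of a reduced layout by parent, treating children of the sink as singletons. No two classes alternate, since cells are disjoint. After cutting the cyclic order anywhere, each class consists of at most $k(\alpha)+1$ intervals.

For an interval $A$, compute $\mathrm{dp}[A]=\min_B\big(\mathrm{cost}(B)+\sum_{A'}\mathrm{dp}[A']\big)$. Here $B\subseteq A$ contains the first source of $A$ and consists of at most $k(\alpha)+1$ intervals, $\mathrm{cost}(B)$ is the cost of serving $B$ through one Steiner vertex, and $A'$ ranges over the maximal intervals of $A\setminus B$. The recursion generates the optimal partition, and approximating each $\mathrm{cost}(B)$ loses a factor of at most $1+\delta$. ∎

### 4.2 Instances that Require Many Intervals

Let $\alpha\in[1/2,1)$. We surround one very large group of sources by smaller groups, each barely large enough to pay for its own Steiner vertex. These vertices have high weight, so single sources between them prefer the large group.

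**Construction.** Let $q=\lceil\pi/(2\theta)+1/2\rceil$. Since $\theta<\pi/3$, we have $q\ge3$. Fix $\gamma>\theta$ with $(q-3/2)\gamma<\pi/2$. Then $\gamma<\pi/3$ and $(q-1)\gamma<2\pi/3$. Define
$$u_i=(-\cos i\gamma,\ \sin i\gamma)\qquad(0\le i<q).$$
All these points have first coordinate less than $1/2\le\alpha$.

For $1\le i<q$, let $a_i$ be the midpoint of $u_{i-1}u_i$. Then $|a_i|-|a_i-u_j|\le\cos(\gamma/2)-\sin(\gamma/2)<\alpha$ for all $j$. For $a^*=u_{q-1}+(D,0)$, the difference $|a^*|-|a^*-u_j|$ tends to the first coordinate of $u_j$ as $D\to\infty$. We can thus fix $D>0$ and $\eta\in(0,1)$ with
$$|a|<|a-u_j|+\alpha(1-\eta)\quad\text{for all }j\text{ and all }a\in\{a_1,\dots,a_{q-1},a^*\}.\tag{1}$$

For a large integer $g$, put the sink at $t=((1-\eta)g^\varepsilon,0)$. Let $a_q$ be the point of $u_{q-1}t$ at distance $D$ from $u_{q-1}$, so that $a_q\to a^*$ as $g\to\infty$. Place $g^2$ sources at the origin, $g$ sources at each $u_i$, and one source at each of $a_1,\dots,a_q,t$.

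The chain $u_0\dots u_{q-1}t$ runs from left to right with decreasing slopes, and the origin lies on $u_0t$. Hence the instance is convex.

The next lemma prevents the smaller groups from merging.

**Lemma 6.** *The distances from any point to $j\ge2$ distinct points $u_i$ sum to at least $j-j^\alpha$.*

*Proof.* Let $\sigma$ be the sum and $b_j=\max(j-1,\frac j2\ln j)$. Pair the first point with the last, the second with the second to last, and so on. This gives
$$\sigma\ge\sum_{i=1}^{\lfloor j/2\rfloor}2\sin\frac{(j+1-2i)\gamma}2.$$
For $j=2,3$, this is at least $(j-1)\sin\gamma=b_j\sin\gamma$. For $j\ge4$, we use $\sin y\ge4y/5$ on $[0,\pi/3]$ to get $\sigma\ge\gamma(j^2-1)/5\ge b_j\gamma$. In both cases, $\sigma\ge(1-\alpha^2)b_j$.

On the other hand, $j-j^\alpha=(1-\alpha)f(\alpha)$ with $f(\alpha)=\int_0^1j^{\alpha+(1-\alpha)z}\ln j\,dz$. The function $f$ is convex, with $f(0)\le b_j$ and $f(1)\le2b_j$. Thus $j-j^\alpha\le(1-\alpha^2)b_j$. ∎

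**Theorem 7.** *For every $\alpha\in[1/2,1)$, we have $k(\alpha)\ge\lceil\pi/(2\theta)+3/2\rceil\ge4$.*

*Proof.* Let $g\to\infty$, take any optimal layout, and reduce it. By Lemma 1, each group has a common parent. This parent is not the sink, since a Steiner vertex at the group would be cheaper. By the majority rule, the parent $v$ of the large group lies at the origin. Its weight is $O(g^\varepsilon g^{-2\varepsilon})=o(1)$.

Serving the group at $u_i$ through a private Steiner vertex costs $g^\alpha|u_i-t|=(1-\eta+o(1))g$. Its edges to $v$ would cost $g$, so its parent is not $v$.

Suppose that $j\ge2$ of these groups share a parent $x$, and let $\sigma$ be the sum of their distances to $x$. Since $|x-t|\ge|t|-1-\sigma$, the edges at $x$ cost at least
$$(jg)^\alpha(|t|-1-\sigma)+g\sigma\ge g\big((1-\eta)j^\alpha+j-j^\alpha-o(1)\big)$$
by Lemma 6. Instead, give each group a private vertex and attach the single sources of $x$ to $t$. This costs $g((1-\eta)j+o(1))$, which is smaller, a contradiction.

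Thus the groups have distinct parents. By the majority rule, these lie at the points $u_i$, and their weights are $\alpha(1-\eta)+o(1)$. Every remaining site $x$ is the sink or has load at most $q+1$, so
$$|a_i-x|+w_x\ge\alpha(q+1)^{-\varepsilon}|a_i-t|\to\infty.$$
By (1), all of $a_1,\dots,a_q$ lie in $V(v)$, whereas the source at $t$ does not. The cyclic order is $0,u_0,a_1,u_1,\dots,u_{q-1},a_q,t$. Hence the children of $v$ form $q+1$ maximal intervals. ∎

### 4.3 Sufficiently Small $\alpha$

For small $\alpha>0$, the angle bound still permits four intervals. We exclude them by further exchange arguments.

**Theorem 8.** *There is an $\alpha_0>0$ such that $k(\alpha)\le3$ for all $\alpha\in(0,\alpha_0)$.*

*Proof.* Otherwise, there is a sequence of reduced layouts with $\alpha\to0$, each with a Steiner vertex $v$ that is not 3-consecutive. Asymptotic notation refers to this sequence. Put $v$ at the origin.

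Choose four children of $v$ that alternate with four other sources, and consider the parents of the latter. We may take $t$ to be one of these four sites. Indeed, $t\notin V(v)$, so the ray from $v$ through $t$ avoids $V(v)$ from $t$ onward. Its last point in $P$ can replace the chosen source on the same boundary arc.

Name the four sites $u_1,\dots,u_4$ in angular order, with indices modulo 4. By Lemma 3, the wedge $W_i$ spanned by $u_i,u_{i+1}$ has angle $\pi/2+o(1)$ and contains a child of $v$. In particular, $v$ is interior to $P$, so every child in $W_i$ lies on or beyond the segment $u_iu_{i+1}$. As $u_i\notin V(v)$, no child lies in two wedges. Let $n_i$ count the children in $W_i$, and let $\mu_i=\min(|u_i|,|u_{i+1}|)$.

*Deleting $v$.* We claim that each child $a\in W_i$ satisfies
$$|a-u|-|a|+\alpha|u|\le o(\mu_i)\quad\text{for some }u\in\{u_i,u_{i+1}\}.$$
The left side does not increase when $a$ moves away from $v$, so assume that $a$ lies on the segment. Scale its ends $u,u'$ so that $1=|u|\le|u'|$. Its midpoint $z$ satisfies $|z|^2-|z-u|^2=\langle u,u'\rangle=o(|u'|)$, and hence $|z-u|-|z|=o(1)$. The quantity $|a-u|-|a|$ is non-decreasing from $u$ to $u'$, and symmetrically for $u'$. Thus $u$ works on the first half. On the second half, $u'$ gives at most $o(1)+\alpha|u'|$, while $u$ gives at most $\alpha+|u'-u|-|u'|\le o(1)+1/|u'|$. The smaller value is at most $o(1)+\sqrt\alpha$, proving the claim.

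Reassign all children in this way and delete $v$. Optimality and $w_u\le\alpha|u|+\alpha w_v$ give $(1-\alpha^2)\ell(v)^\alpha|t|\le\sum_io(n_i\mu_i)$. For the index $i$ maximizing $n_i\mu_i$, we obtain
$$n_i^\alpha|t|=o(n_i\mu_i).\tag{2}$$

*Splitting off a wedge.* For vectors $a,z$ at angle $\varphi$, we have
$$|a|-|a-z|\ge|z|\cos\varphi-|z|^2/(2|a|).\tag{3}$$
Move the children in $W_i$ to a new vertex on its bisector, at distance $\mu_i/4$ from $v$. They have $|a|\ge(1/\sqrt2-o(1))\mu_i$, so each saves at least $\mu_i/8$ by (3). Hence $n_i\mu_i/8\le n_i^\alpha(|t|+\mu_i/4)$. With (2), this gives $n_i=O(1)$ and then $|t|=o(\mu_i)$.

*Splitting off two sources.* Now $t\notin\{u_i,u_{i+1}\}$, and by symmetry $t=u_{i+2}$. Take children $a\in W_i$ and $a'\in W_{i+1}$. The edge $va'$ contains a point $p=t+ye$ with $y\ge0$, where $e$ is the unit vector from $t$ toward $u_{i+1}$. We have $\langle e,t\rangle=o(|t|)$, and $p\in V(v)$ gives $|p|<|p-t|$. Together, these imply $|t|=o(y)$. So the angle between $a'$ and $u_{i+1}$ tends to zero.

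Consequently, $\angle ava'\le\pi/2+o(1)$, and $|t|=o(\mu)$ for $\mu=\min(|a|,|a'|)$. Move $a,a'$ to a new vertex on their bisector, at distance $d=\sqrt{\mu|t|}$ from $v$. By (3), this saves at least $(\sqrt2-o(1))d$. It costs at most $2^\alpha(d+|t|)=(1+o(1))d$, a contradiction. ∎

## 5 Circular Instances with Several Layers

We now allow capacities and several layers. In the first layer, consecutivity comes for free.

**Lemma 9.** *Every source-equally-spaced circular instance with one sink has an optimal layout in which all Steiner vertices of layer 1 are 1-consecutive.*

*Proof.* Take the subtree of a child of $t$ in an optimal layout, and use polar coordinates around $t$. Going down the subtree, choose real angles that differ by at most $\pi$ along each edge. The sources receive distinct multiples of $2\pi/n$. Some non-decreasing 1-Lipschitz function maps these to consecutive multiples. Apply it to all angles and keep the radii. By the law of cosines, no edge gets longer. Do this for every child of $t$, and rotate the resulting subtrees onto disjoint intervals. ∎

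The second layer behaves differently. We force a vertex $v$ of layer 1 to have an odd number of full subtrees and one leftover source. If the subtrees serve intervals, one side of the leftover source has more of them, and they pull $v$ away from it. It then pays to move the leftover source into one of the intervals.

**Construction.** Fix $\alpha\in(0,1)$ and $\beta\in(\varepsilon^2,\varepsilon)$. For a large integer $s$, let $N$ be the least odd integer with $N\ge s^{\beta/\alpha}$. We use three intermediate layers with capacities $(c,m,m)$, where
$$m=\lceil s^{1+\varepsilon}\rceil,\qquad c=Nm+1.$$
We abbreviate
$$r=m^{-\varepsilon},\qquad\rho=s/r=\Theta(ms^{\varepsilon^2}),\qquad H=c^\alpha/r=\Theta(ms^\beta).$$
In Sections 5.1 and 5.2, $s$ is sufficiently large, and constants depend only on $\alpha$ and $\beta$. Write $A\ll B$ if $B/A$ grows at least like a positive power of $s$. Then
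$$m^\alpha\ll s\ll m\ll\rho\ll H\ll m^2/s\ll ms\qquad\text{and}\qquad H\ll c.$$

### 5.1 Layouts on a Line

A short arc of a large circle is almost straight, so we first consider sources $1,\dots,c$ on the horizontal axis. A *line layout* is an embedded tree of height at most three with these leaves and a freely placed root $v=(x,h)$. All other vertices have load at most $m$. Its *value* is its cost minus $c^\alpha h$; the last term accounts for a sink far above.

A *branch* consists of a child $u$ of $v$, called its *head*, the subtree of $u$, called its *body*, and the *trunk* $uv$. Let $I$ be any interval of $\ell\le m$ integer points on the axis, not necessarily within $[1,c]$. Let $d(I)$ be their mean distance to $v$. We define the *excess*
$$X(I)=(\text{minimum cost of a branch serving }I)-\ell^\alpha d(I),$$
and we write $E_v(j)=X(\{j,\dots,j+m-1\})$.

To *open a gap at $j$* in a body, stretch the vertical strip over $[j-1,j]$ to double width, shifting everything to its right by one. This frees position $j$ and moves each vertex by at most one. An edge grows by at most the length of its horizontal projection inside the strip. Thus the cost increases, summed over all integers $j$, are at most the cost of the body.

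**Lemma 10.** *Let $I$ have size $\ell\le m$ and first point $j$. For every $v=(x,h)$, the following hold.*

1. *$0\le X(I)=O(\ell s)$.*
2. *If $\ell\ge m/2$, every cheapest branch has a body of cost $O(ms)$ and a head within distance $O(\rho)$ of all points of $I$.*
3. *If $\ell\ge m/2$, then $E_v(j)\le X(I)+O((m-\ell)s)$.*
4. *As a function of $v$, $E_v(j)$ has local Lipschitz constant $O(ms/(m+|j-x|))$. The same bound holds for $|E_v(j+1)-E_v(j)|$.*

*Proof.* (1) Let $\Lambda\ge\ell d(I)$ be the total length of the $\ell$ source-to-root paths of a branch. Its cost is
$$\ell^{-\varepsilon}\Lambda+\sum_e\big(\ell(e)^\alpha-\ell^{-\varepsilon}\ell(e)\big)|e|.\tag{4}$$
All terms of the sum are non-negative, so $X(I)\ge0$. For the upper bound, put the head at the midpoint $z$ of $I$. By convexity, the trunk costs at most $\ell^\alpha d(I)$. Cut $I$ into at most $\lceil m/s\rceil$ blocks of at most $s$ points, and give each a Steiner vertex inside the block. The body costs at most $\ell s+\lceil m/s\rceil s^\alpha\ell=O(\ell s)$.

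(2) By part 1, the sum in (4) is $O(ms)$. So the edges at sources have total length $O(ms)$. A Steiner vertex below the head has only sources as children. If it had more than $\ell/2$, their edges would have total length $\Omega(m^2)$. Thus every edge of the body has load at most $\ell/2$, and its coefficient in (4) is at least $(1-2^{-\varepsilon})\ell(e)^\alpha$. The body therefore has cost $B=O(ms)$. Moreover, $B\ge\ell^{-\varepsilon}\sum_{p\in I}|p-u|\ge\ell^\alpha|z-u|$, so $|z-u|=O(\rho)$.

(3) It suffices to extend $I$ by one point to the right while raising the excess by $O(s)$. In a cheapest branch, duplicate a source $p$ with the same parent, open a gap at $p+1$, and move the copy there.

Duplication adds at most $\sum_e\ell(e)^{-\varepsilon}|e|$ to the body, summed over the path from $p$ to the head. Over all $p$, these amounts sum to $B$. Duplication at most doubles the cost of opening any gap. Hence, for some $p$, the body cost grows by at most $3B/\ell+1=O(s)$.

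The rest of the excess is $\ell^\alpha(|u-v|-d(I))$. The bracket is $O(\rho)$ in absolute value and changes by $O(1)$, while $\ell^\alpha$ changes by $O(r)$. So this term changes by $O(m^\alpha+r\rho)=O(s)$.

(4) By part 2, $E_v(j)$ is the minimum of $B+r\sum_p(|v-u|-|v-p|)$ over bodies whose head is within $O(\rho)$ of the interval. Almost everywhere, the gradient of each of the $m$ summands has norm at most
$$\min(2,\,2|u-p|/|v-p|)=O(\rho/(m+|j-x|)).$$
Since $r\rho=s$, the first claim follows. Increasing $j$ by one is equivalent to moving $v$ left by one. ∎

### 5.2 No Optimal Line Layout Consists of Intervals

Every line layout costs at least $rc|h|$, so its value is at least $1-(m/c)^\varepsilon$ times its cost. Hence the minimum value is attained for each of the finitely many topologies.

Throughout this subsection, suppose that $L$ is a line layout of minimum value whose branches serve intervals $I_1,I_2,\dots$. Each branch is cheapest for its interval. Projection and reflection show that the root $v=(x,h)$ has $1\le x\le c$ and $h\ge0$.

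Let $I_i$ have size $\ell_i$ and first point $j_i$. Call it *large* if $\ell_i\ge m/2$ and *small* otherwise. Set $\delta_i=\min(\ell_i,m-\ell_i)$ and $\phi(\ell)=\ell^\alpha-r\ell$. Concavity gives $\phi(\ell_i)\ge\kappa r\delta_i$ with $\kappa=2^\varepsilon-1$. By definition,
$$\mathrm{value}(L)=\Phi(v)+\sum_i\big(X(I_i)+\phi(\ell_i)d(I_i)\big),\quad\text{where }\Phi(v)=r\sum_{p=1}^c|p-v|-c^\alpha h.\tag{5}$$

We compare $L$ with *standard layouts*. These have a root $(x,h')$ with $h'\ge0$, and cheapest branches for $N$ intervals of size $m$ and for one single source within distance $m$ of $x$.

**Lemma 11.** *We have $\Omega(H/\log s)\le h\le O(H)$. In particular, $\rho\ll h$.*

*Proof.* Let $\Psi(v)=\frac1m\sum_{j=1}^cE_v(j)$ and $F=\Phi+\Psi$. By Lemma 10(4), the sequence $E_v(1),\dots,E_v(c)$ has total variation $O(ms\log s)$. For any root and any partition into intervals of size at most $m$, this gives
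$$\sum_i\frac{\ell_i}mE_v(j_i)=\Psi(v)\pm O(ms\log s).$$
Moreover, $X(I_i)\ge\frac{\ell_i}mE_v(j_i)-Cs\delta_i$ for a constant $C$. This follows from Lemma 10(1) for small intervals and from Lemma 10(3) for large ones. Comparing $L$ with a standard layout now yields
$$F(x,h)+\sum_i\delta_i\big(\kappa r\,d(I_i)-Cs\big)\le F(x,h')+h'+O(ms\log s).\tag{6}$$
A summand is negative only if $d(I_i)=O(\rho)$, and such intervals contain $O(\rho)$ sources in total. Since $ms\log s=O(s\rho)$ and $s=r\rho$, we get
$$F(x,h)\le F(x,h')+h'+O(r\rho^2)\quad\text{for all }h'\ge0.\tag{7}$$

By Lemma 10(4), $\Psi$ has Lipschitz constant $O(s\log s)=o(rH)$. Thus $y\mapsto F(x,y)$ has slope $r(G(y)-(1\pm o(1))H)$ almost everywhere, where $G(y)=\sum_py/|p-(x,y)|$. The function $G$ is non-decreasing, and $\Omega(y)\le G(y)\le O(y\log s)$ for $1\le y\le c$.

Hence there are $h_1=\Theta(H/\log s)$ and $h_2=\Theta(H)$ such that the slope is at most $-rH/2$ below $2h_1$ and at least $rH/2$ above $h_2$. If $h<h_1$, take $h'=2h_1$. If $h>2h_2$, take $h'=h_2$. In both cases, $F(x,h)-F(x,h')\ge rHh'/4$. This contradicts (7), because $rH\to\infty$ and $\rho^2\ll Hh'$. ∎

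At this height, trunks are so expensive that the branches must be filled.

**Lemma 12.** *The layout $L$ has $N$ branches of load $m$ and one branch of load $1$.*

*Proof.* Let $\Delta=\sum_i\delta_i$. Since $d(I_i)\ge h\gg\rho$, inequality (6) with $h'=h$ gives $\Delta rh=O(ms\log s)$. Hence $\Delta=o(m)$. As $c=Nm+1$, there are exactly $N$ large intervals and at least one small interval. In particular, $\Delta\ge1$.

We compare again with the standard layout at $v$, now interval by interval. The $i$-th large intervals of the two layouts start within $\Delta$ of $(i-1)m+1$. By Lemma 10(3) and (4), the total excess of the standard layout exceeds that of $L$ by at most
$$O(\Delta s)+\sum_{i=1}^NO\Big(\frac{\Delta ms}{m+|im-x|}\Big)=O(\Delta s\log s).$$
So (5) gives $h\sum_i\phi(\ell_i)\le h+m+O(\Delta s\log s)$. The left side is at least $\kappa rh\Delta$, and $s\log s=o(rh)$. Therefore $\sum_i\phi(\ell_i)\le1+o(1)$.

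Now $\phi(1)=1-o(1)$, and concavity gives $\phi(\ell)\ge2^\alpha-o(1)$ for $2\le\ell\le m/2$. Thus there is only one small interval, and it has size one. The large intervals contain the other $Nm$ sources. ∎

Let $q$ be the leftover source. The next lemma uses that $N$ is odd.

**Lemma 13.** *There is a constant $\eta\in(0,1/2)$ with $|x-q|\ge\eta m$.*

*Proof.* By symmetry, assume that there are $k$ branches to the left of $q$ and $k'>k$ to its right. Number them outward on each side. Let $f(\xi)$ be the minimum total cost of the first $k$ branches on both sides when the root is $v=(q+\xi,h)$. This is an even function.

For $|\xi|\le m$, Lemma 10(2) lets us restrict the head $u$ of branch $i$ to points within $O(\rho)$ of its interval. For every such $u$, the second derivative of $|v-u|$ in $\xi$ is $O(h^2/(h+im)^3)$. These bounds sum to $O(1/m)$, and each trunk has weight $m^\alpha=rm$. A minimum of concave functions is concave, so $f(\xi)-Kr\xi^2$ is concave on $[-m,m]$ for some constant $K\ge1$. Being even, it is non-increasing in $|\xi|$.

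Let $\eta=1/(10K)$, and suppose $|x-q|<\eta m$. Move the root to $(q+2\eta m,h)$, a distance $\tau>\eta m$ to the right. This raises $f$ by at most $4K\eta^2m^{1+\alpha}$.

Keep the bodies of the remaining branches $k+1,\dots,k'$. If $i\ge N/4$, the head of branch $i$ lies $\Omega(c)\gg h$ to the right, so its trunk shrinks by $(1-o(1))\tau$. This applies to $i=k'$. A trunk can only grow if $i=O(\rho/m)=o(N)$, and then by at most $\tau$. If such an index occurs, at least $N/4$ trunks of the first kind occur as well. The edge of $q$ grows by at most $\tau$.

Together, these changes save at least $m^\alpha\tau/2>\eta m^{1+\alpha}/2$. This exceeds the increase of $f$, a contradiction. ∎

**Lemma 14.** *For sufficiently large $s$, every line layout of minimum value has a branch whose sources do not form an interval.*

*Proof.* Otherwise, let $L$ be as above. By Lemma 13 and symmetry, assume $q\ge x+\eta m$. Then some branch serves $\{q-m,\dots,q-1\}$, and its body costs $O(ms)$. By averaging, there is an integer $j\in[q-\eta m,\,q-\eta m/2]$ at which opening a gap in this body costs $O(s)$. The trunk cost grows by at most $m^\alpha=O(s)$.

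The branch now serves $q$ instead of $j$, and we attach $j$ directly to $v$ in place of $q$. As $x\le j\le q-\eta m/2$, this saves
$$|q-v|-|j-v|\ge\sqrt{h^2+\eta^2m^2/4}-h=\Omega(m^2/H)\gg s.$$
Hence $L$ does not have minimum value. ∎

### 5.3 From the Line to the Circle

**Theorem 15.** *For every $\alpha\in(0,1)$ and $\lambda\ge3$, there are capacities $c_1,\dots,c_\lambda$ and a constant $\zeta>0$ with the following property. For every sufficiently large multiple $n$ of $c_1$, each 1-consecutive layout of the source-equally-spaced circular instance with $n$ sources and one sink costs at least $1+\zeta/n$ times the optimum.*

*Proof.* Fix $s$ as in Lemma 14, and use the capacities $(c,m,m,1,\dots,1)$. Steiner vertices of load one can be bypassed, so we may assume $\lambda=3$. Let $A$ be the minimum value of a line layout. By Lemma 14, the minimum over line layouts whose branches serve intervals is $A+\Gamma$ for some $\Gamma>0$.

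Let $n=Jc$ with $J\to\infty$, and scale the radius to $R=n/(2\pi)$. A *component* of a layout consists of a child $v$ of the sink, its subtree, and the edge $vt$.

Consider a component serving $c$ consecutive sources. Choose coordinates such that $t=(0,R)$ and the sources are within $O(1/R)$ of $(1,0),\dots,(c,0)$. The cost $B$ below $v$ is at least $rc(R-|v-t|)$. Hence the component costs at least $c^\alpha R+(1-(m/c)^\varepsilon)B$. If it costs $c^\alpha R+O(1)$, its subtree therefore stays in a bounded region. There, $|v-t|=R-h+O(1/R)$, so the cost equals $c^\alpha R+o(1)$ plus the value of the corresponding line layout.

Using $J$ copies of a best line layout, we obtain
$$\mathrm{opt}\le J(c^\alpha R+A+o(1))=O(n^2).$$
In a 1-consecutive layout, each component of load $c$ costs at least $c^\alpha R+A+\Gamma-o(1)$. For large $R$, a component of load $\ell<c$ costs at least
$$\ell^\alpha R\ge\ell(c-1)^{-\varepsilon}R\ge\frac\ell c\,(c^\alpha R+A+\Gamma).$$
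Summing over all components gives at least $\mathrm{opt}+(\Gamma-o(1))J=(1+\Omega(1/n))\,\mathrm{opt}$. ∎

The order $1/n$ is tight for fixed capacities. Every layout costs at least $nc_1^{-\varepsilon}R$, and serving blocks of at most $c_1$ consecutive sources through one Steiner vertex each exceeds this by only $O(n)$.

## 6 Conclusion

The two interval structures of [3] have different limits. On convex instances with one sink and one uncapacitated layer, a bounded number of intervals suffices for each fixed $\alpha<1$, but this number grows like $1/(1-\alpha)$. On equally spaced circular instances, one interval always suffices in the first layer, but can fail in the second once there are three capacitated layers.

The exact set of exponents with $k(\alpha)\le3$ remains open, as does the constant in $\Theta(1/(1-\alpha))$, where our bounds differ asymptotically by a factor of four. For circular instances, our counterexample leaves open the cases of two intermediate layers, of $\alpha=0$, and of unlimited capacities.
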